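\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\ee}{\mathbf{e}}

\title{Sharp Sobolev Rates and the Role of Depth in\\ Input Convex Neural Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Park and Kim proved that maxima of $m$ affine functions approximate $C^{1,1}$ convex functions of $d$ variables in $W^{1,p}$ at the minimax rate $m^{-1/d}$. This gives input convex neural networks (ICNNs) of size and depth $O(\varepsilon^{-d})$. We show that the same rate holds for all Lipschitz convex functions if and only if $p\le p_*=2d/(d-1)$, with no logarithmic loss at $p_*$. More generally, we find the minimax rate on $C^{1,\alpha}$ convex functions for all $0\le\alpha\le1$ and $1\le p\le\infty$, and the lower bounds hold for all ReLU ICNNs with $m$ neurons. We also reduce the depth by a power: on the original $C^{1,1}$ class, size $O(\varepsilon^{-d})$ and depth $O(\varepsilon^{-d+\gamma})$ suffice simultaneously, for some $\gamma=\gamma(d)>0$. For Lipschitz targets, width improves the rate at a given depth exactly when $p<p_*$. For $p\ge p_*$, width one is optimal up to constants among ICNNs of any width with any convex nondecreasing activations.
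\end{abstract}

\section{Introduction}

An input convex neural network \cite{amos} is convex in its input because its hidden weights are nonnegative and its activations are convex and nondecreasing. In optimal transport and control, the gradient of the network is often the object of interest, so the error is naturally measured in $W^{1,p}$.

Park and Kim \cite{pk} showed that the minimax $W^{1,p}$ error of a maximum of $m$ affine functions has order $m^{-1/d}$ on convex functions with Lipschitz gradient. Such a maximum is an ICNN of width one and depth $m-1$. Their theorem raises three questions.

First, is the smoothness needed? Transport potentials and value functions often have discontinuous gradients. Second, does the lower bound hold for networks? It is proved for max-affine functions using the target $|x|^2$, which one hidden layer approximates in $W^{1,\infty}$ with only $O(\varepsilon^{-1})$ neurons. Third, is a depth of order $\varepsilon^{-d}$ necessary?

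We answer these questions for $d\ge2$. The answers involve the exponents
\begin{equation}\label{eq:kappa}
p_*:=\frac{2d}{d-1},\qquad
\kappa(\alpha,p):=\min\left\{\frac1d,\ \frac{2\alpha+2(1-\alpha)/p}{d-1+\alpha(d+1)}\right\},
\end{equation}
where $\alpha\in[0,1]$ is the H\"older exponent of the gradient and $\alpha=0$ stands for Lipschitz convex functions. The two entries of the minimum agree at $p=p_*$ for every $\alpha$. Table~\ref{tab} lists the resulting regimes.

\begin{table}[t]
\centering\small
\caption{Least size and least depth of ReLU ICNNs with worst-case $W^{1,p}$ error $\varepsilon$. The upper bound in \cite{pk} is $O(\varepsilon^{-d})$ for both entries of the first row. The exponents $\gamma,\gamma'$ are positive.}
\label{tab}
\begin{tabular}{llll}
\toprule
Convex class & Range of $p$ & Size & Depth\\
\midrule
$C^{1,1}$ & $1\le p\le\infty$ & $\Theta(\varepsilon^{-d})$ & $O(\varepsilon^{-d+\gamma})$\\
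$C^{1,\alpha}$, $0<\alpha<1$ & $1\le p\le\infty$ & $\Theta(\varepsilon^{-1/\kappa(\alpha,p)})$ & $O(\varepsilon^{-1/\kappa(\alpha,p)})$\\
Lipschitz & $1\le p<p_*$ & $\Theta(\varepsilon^{-d})$ & $O(\varepsilon^{-d+\gamma'})$\\
Lipschitz & $p_*\le p<\infty$ & $\Theta(\varepsilon^{-p(d-1)/2})$ & $\Theta(\varepsilon^{-p(d-1)/2})$\\
\bottomrule
\end{tabular}
\end{table}

The paper makes four contributions.
\begin{itemize}
\item For every Lipschitz convex function we construct a maximum of $m$ affine minorants whose error $e$ satisfies
\[
e^{(d-1)/2}\bigl(\sqrt e+|\nabla e|\bigr)\le C/m
\]
pointwise. This one approximant attains the rate $m^{-\kappa(\alpha,p)}$ in every $W^{1,p}$.
\item We prove matching lower bounds for ReLU ICNNs with $m$ neurons, with no restriction on depth, connections or weight magnitudes. The reason is that one neuron can create at most $d+1$ well-separated approximate simplex corners.
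\item We show that two separated parts of a convex function can be built in parallel without negative weights. Doing so at every scale saves a power of $\varepsilon$ in depth.
\item We prove that no such saving is possible for Lipschitz targets when $p\ge p_*$, whatever the width and the activations.
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:prelim} and~\ref{sec:arch} define the function classes and networks, and Section~\ref{sec:main} states the results. Section~\ref{sec:size} treats size and Section~\ref{sec:depth} treats depth. Section~\ref{sec:ext} gives two extensions, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

\subsection{Max-Affine and Polytopal Approximation}

The theorems of Dudley \cite{dudley} and of Bronshtein and Ivanov \cite{bi} give the uniform rate $m^{-2/d}$ for Lipschitz convex functions; see also \cite{balazs}. An integration by parts converts it into the $W^{1,p}$ rate $m^{-1/d}$ for $p\le2$, but gives only $m^{-2/(dp)}$ for $p>2$. The new max-affine upper bounds therefore concern $p>2$.

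Like Dudley's construction, ours works in the variable $x+\nabla g(x)$, which is Minty's parametrization \cite{minty}. We replace a net of balls by a packing of tubes of varying thickness, in the spirit of economic cap coverings \cite{bl} and their use in polytope approximation \cite{afm}. Our passage from values to gradients is related to the reverse Poincar\'e inequality of \cite{dm}. Kunisch and V\'asquez-Varas \cite{kv} prove $W^{1,p}$ convergence of structure-preserving approximations of nonsmooth semiconcave functions.

\subsection{Expressivity of Input Convex Neural Networks}

The width-one realization of max-affine functions goes back to Chen, Shi and Zhang \cite{chen}. The lower bounds in \cite{pk,soc} count affine pieces, and an ICNN can have far more pieces than neurons. Unconstrained ReLU networks with $m$ neurons reach the $W^{1,\infty}$ rate $m^{-2/d}$ on $C^{1,1}$, up to logarithms \cite{yyx}. Theorem~\ref{thm:size} excludes this doubling of the exponent for ReLU ICNNs.

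Obstructions to exact representation by convex architectures appear in \cite{gagneux,valerdi,bbhry}. The closest to our lower bounds is the work of Bakaev, Brunck, Hertrich, Reichman and Yehudayoff \cite{bbhry}. They use the facts that simplices are Minkowski indecomposable and that a ReLU adds one vertex to a Newton polytope. Lemma~\ref{lem:corner} is a local and stable form of that idea. Bakaev and Yehudayoff \cite{by} use linear functionals attached to a simplex to prove inapproximability at depth logarithmic in the dimension, in a model with general maximum gates. In our results the dimension is fixed and the accuracy varies.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Let $d\ge2$. As in \cite{pk}, $K\subset\R^d$ is compact and convex with $0\in\operatorname{int}K$, and $K_\delta$ is its open $\delta$-neighborhood for a fixed $\delta>0$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\#$ for cardinality, and $\B(x,r)$ for a closed ball. Also, $\ee_j$ are the coordinate vectors, $x=(x_1,x')$, and $t_+=\max\{t,0\}$. The Sobolev norm is $\|f\|_{W^{1,p}(K)}=\|f\|_{L^p(K)}+\|\nabla f\|_{L^p(K)}$. Positive constants $c,C$ depend at most on $d,p,\alpha,K,\delta$, and $\asymp$ denotes equality up to such constants.

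\subsection{Convex function classes}

\begin{definition}[H\"older convex class]
For $0\le\alpha\le1$ and $M>0$, let $\Fc^\alpha(M)$ consist of the convex $g:K_\delta\to\R$ with $g(0)=0$, $0\in\partial g(0)$ and
\[
|y-\bar y|\le M|x-\bar x|^\alpha\qquad\text{for all }y\in\partial g(x),\ \bar y\in\partial g(\bar x).
\]
Here $0^0=1$.
\end{definition}

The class $\Fc^1(M)$ is the class $\Fc^{\mathrm{cvx}}(M)$ of \cite{pk}. The class $\Fc^0(M)$ contains every $M/2$-Lipschitz convex function, up to an affine term.

For upper bounds we divide $g$ by $CM$ and extend it to $\R^d$ as the supremum of its tangent planes. We call the result \emph{normalized}. It is convex, nonnegative and $1$-Lipschitz on $\R^d$, and its restriction lies in $\Fc^\alpha(1)$.

\section{Input convex neural network architectures}\label{sec:arch}

\subsection{Size and depth}

\begin{definition}[ICNN]
An ICNN of \emph{size} $m$ has neurons $z_1,\dots,z_m$ and output $F$ given by
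\[
z_k=\sigma_k\Bigl(\ell_k(x)+\sum_{j<k}w_{kj}z_j\Bigr),\qquad F=\ell(x)+\sum_kw_kz_k .
\]
Here $\ell,\ell_k$ are affine, $w_{kj},w_k\ge0$, and each $\sigma_k:\R\to\R$ is convex and nondecreasing. The \emph{depth} is the largest number of neurons on a path of nonzero weights.
\end{definition}

Let $\Nc_m$ be the class of ReLU ICNNs of size at most $m$. Let $\Dc_L$ be the class of ICNNs of depth at most $L$, with any size and any activations. As in \cite{pk}, $\Mc_m$ consists of the maxima of $m$ affine functions that vanish at $0$.

We call a ReLU ICNN \emph{sparse} if it is arranged in layers and each neuron, as well as the output, reads only $x$ and at most two neurons of the preceding layer. Such a network has the architecture of \cite{pk} and at most $(d+3)(m+1)$ nonzero parameters. All our constructions are sparse.

\subsection{Serial and parallel composition}

A \emph{module} is a sparse network with one additional scalar input, which enters only the first layer and has nonnegative weights. Feeding it the value $f(x)$ turns a convex function $f$ into another convex function. Modules can be composed in series, and then sizes and depths add. For affine $\ell$, the map
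\[
f\mapsto\max\{f,\ell\}=\ell+(f-\ell)_+
\]
is a module with one neuron. In particular, $\Mc_m\subset\Nc_m\subset\Dc_m$.

The maximum of two nonaffine functions is not an available operation. The next identity provides it in a special situation.

\begin{lemma}[Parallel maximum]\label{lem:parallel}
Let $f_0:\R^d\to\R$, and let $q_1,q_2$ be affine with $\{f_0<q_1\}\cap\{f_0<q_2\}=\emptyset$. Put $f_i=(f_0+q_i)/2$ and $\bar q=(q_1+q_2)/2$. If $f_i\le f_i'\le\max\{f_i,q_i\}$ for $i=1,2$, then
\[
\max\{f_0,f_1',f_2'\}=\bar q+(f_1'-\bar q)_++(f_2'-\bar q)_+ .
\]
\end{lemma}

\begin{proof}
Where $f_0\ge q_i$, we have $f_i'=f_i\le f_0$. If this holds for both indices, both sides equal $f_0$. If $q_2\le f_0<q_1$, then $f_1'\ge f_1\ge\max\{f_0,\bar q\}$ and $f_2'=f_2\le\bar q$, so both sides equal $f_1'$. The remaining case is symmetric.
\end{proof}

\section{Summary of main results}\label{sec:main}

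\subsection{Sharp rates for a given size}

\begin{theorem}[Max-affine and ICNN approximation]\label{thm:size}
Let $0\le\alpha\le1$, $1\le p\le\infty$ and $\kappa=\kappa(\alpha,p)$. For all $m\ge1$,
\[
\sup_{g\in\Fc^\alpha(M)}\inf_{F\in\Nc_m}\|g-F\|_{W^{1,p}(K)}
\asymp
\sup_{g\in\Fc^\alpha(M)}\inf_{h\in\Mc_m}\|g-h\|_{W^{1,p}(K)}
\asymp Mm^{-\kappa}.
\]
\end{theorem}

The minimax theorem of \cite{pk} is the statement about $\Mc_m$ for $\alpha=1$ and $p<\infty$.

\subsection{Approximation guarantees for a given depth}

\begin{theorem}[Polynomially shallower networks]\label{thm:shallow}
There is $\gamma=\gamma(d)>0$ with the following property. Suppose that $\alpha=1$ or $p\le2$. For every $g\in\Fc^\alpha(M)$ and $0<\varepsilon\le M$, there is a sparse ICNN $F$ with
\[
\|g-F\|_{W^{1,p}(K)}\le\varepsilon,\qquad
\text{size}\le C(M/\varepsilon)^d,\qquad
\text{depth}\le C(M/\varepsilon)^{d-\gamma}.
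\]
\end{theorem}

\begin{theorem}[Threshold for the benefit of width]\label{thm:depth}
For $L\ge1$, let
\[
\mathcal E_p(L):=\sup_{g\in\Fc^0(M)}\inf_{F\in\Dc_L}\|g-F\|_{W^{1,p}(K)} .
\]
\begin{enumerate}[label=(\roman*)]
\item If $1\le p<p_*$, then $\mathcal E_p(L)\le CML^{-1/d-\beta}$ for some $\beta=\beta(d,p)>0$.
\item If $p_*\le p\le\infty$, then $\mathcal E_p(L)\asymp ML^{-2/(p(d-1))}$, and ReLU networks of width one attain this order.
\end{enumerate}
\end{theorem}

\section{Approximation by ICNNs of a given size}\label{sec:size}

We first turn pointwise estimates into Sobolev estimates. We then prove the upper bound by packing tubes and the lower bound by counting corners.

\subsection{Preliminary bounds}

Let $g$ be normalized and let $F\le g$ be convex on $\R^d$. Then $F$ is also $1$-Lipschitz. Put
\[
e:=g-F,\qquad t(x):=\max\{|y-a|:y\in\partial g(x),\ a\in\partial F(x)\}\le2 .
\]
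We have $t=|\nabla e|$ almost everywhere.

\begin{lemma}[From values to gradients]\label{lem:grad}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $2\le q<\infty$ and $e\,t^{q-2}\le A$ on $K$, then $\int_K|\nabla e|^q\le C_qA$.
\item If $\alpha>0$, then $e\ge c\,t^{1+1/\alpha}$ on $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Restrict $e$ to a chord $(s_0,s_1)$ of $K$ parallel to a coordinate axis. Its derivative $e'$ has variation at most $4$, and its one-sided values are bounded by $t$ in absolute value. Let $\psi(s)=|s|^{q-2}s$. The chain rule for functions of bounded variation \cite[Theorem 3.96]{afp} gives $|d\psi(e')|\le(q-1)t^{q-2}|de'|$ as measures. Hence
\[
\int_{s_0}^{s_1}|e'|^q=\bigl[e\,\psi(e')\bigr]_{s_0+}^{s_1-}-\int_{(s_0,s_1)}e\,d\psi(e')\le4A+4(q-1)A .
\]
Integrate over the chords and sum over the axes.

(ii) Let $a\in\partial F(x)$ and write $a-\nabla g(x)=t(x)v$ with $|v|=1$. For $0\le s<\delta$,
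\[
g(x)-e(x)+s\,a\cdot v\le g(x+sv)\le g(x)+s\nabla g(x)\cdot v+s^{1+\alpha}.
\]
Thus $e\ge st-s^{1+\alpha}$. Take $s=\min\{1,\delta/2\}(t/2)^{1/\alpha}$.
\end{proof}

\subsection{Upper bound of max-affine approximation}

\begin{proposition}[Pointwise upper bound]\label{prop:upper}
Let $g$ be normalized and $m\ge1$. There is a maximum $h\le g$ of at most $Cm$ affine functions such that every convex $F$ with $h\le F\le g$ satisfies
\begin{equation}\label{eq:pointwise}
e^{(d-1)/2}\bigl(\sqrt e+t\bigr)\le5^{(d+1)/2}/m\qquad\text{on }K .
\end{equation}
\end{proposition}

\begin{proof}
For $\eta\ge0$, the approximate subdifferential
\[
\partial_\eta g(x)=\{y:\ g(\xi)\ge g(x)-\eta+y\cdot(\xi-x)\ \text{for all }\xi\}
\]
is a nonempty compact convex subset of $\B(0,1)$ that increases with $\eta$. Define
\[
V(x,\eta):=\eta^{(d-1)/2}\bigl(\sqrt\eta+\operatorname{diam}\partial_\eta g(x)\bigr).
\]
For $\lambda\ge1$, shrinking $\partial_{\lambda\eta}g(x)$ by the factor $1/\lambda$ about a point of $\partial g(x)$ gives a subset of $\partial_\eta g(x)$. Therefore
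\begin{equation}\label{eq:doubling}
V(x,\eta)\le V(x,\lambda\eta)\le\lambda^{(d+1)/2}V(x,\eta).
\end{equation}
So $V$ is continuous in $\eta$, and there is $\eta_x\in[(3m)^{-2/(d-1)},1]$ with $V(x,\eta_x)=1/m$.

For $x\in K$, choose $y_x^0,y_x^1$ realizing the diameter of $\partial_{\eta_x}g(x)$, and form the tube
\[
T_x:=x+[y_x^0,y_x^1]+\B(0,\sqrt{\eta_x}).
\]
It has volume at least $c/m$ and lies in $K+\B(0,2)$. We select points one at a time. Among the points whose tubes miss all tubes selected so far, take one for which $\eta_x$ is at most twice the infimum. By volume, the process stops after at most $Cm$ steps. Let $h$ be the maximum of the affine minorants
\[
\xi\mapsto g(w)-\eta_w+y_w^i\cdot(\xi-w),\qquad w\text{ selected},\quad i=0,1 .
\]

Fix $x\in K$, and let $w$ be the first selected point with $T_w\cap T_x\ne\emptyset$. Then $\eta_w\le2\eta_x$. There are $y\in\partial_{\eta_x}g(x)$ and $\bar y\in[y_w^0,y_w^1]$ with $|x+y-w-\bar y|\le(1+\sqrt2)\sqrt{\eta_x}$. Since $a\cdot b\le|a+b|^2/4$, it follows that $(x-w)\cdot(y-\bar y)\le2\eta_x$. A maximum dominates every convex combination, so
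\begin{align*}
h(x)&\ge g(w)-\eta_w+\bar y\cdot(x-w)\\
&\ge g(x)-\eta_x-\eta_w-(y-\bar y)\cdot(x-w)\ \ge\ g(x)-5\eta_x .
\end{align*}
If $h\le F\le g$, then $e(x)\le5\eta_x$, and both $\partial F(x)$ and $\partial g(x)$ lie in $\partial_{5\eta_x}g(x)$. The left side of \eqref{eq:pointwise} is therefore at most $V(x,5\eta_x)$. Apply \eqref{eq:doubling}.
\end{proof}

\subsection{Lower bound of ICNN approximation}\label{sec:lower}

Fix the vertices $v_0,\dots,v_d$ of a regular simplex, with $|v_i|=1$ and $\sum_iv_i=0$. After a generic rotation, the coordinates $v_{0j},\dots,v_{dj}$ are distinct for each $j$. The simplex with vertices $0$ and $v_j$, $j\ne i$, has centroid $a_i=-v_i/(d+1)$. Define
\begin{align*}
J_i(f)&:=f(0)+\sum_{j\ne i}f(v_j)-(d+1)f(a_i),\\
E(f)&:=\sum_if(v_i)-(d+1)f(0)-(16d+2)\sum_iJ_i(f),
\end{align*}
and $E_x(f):=E(f(x+\cdot))$. These functionals are linear and vanish on affine functions, and $J_i\ge0$ on convex functions. The inequality $E_x(f)>0$ expresses that $f$ has an approximate simplex corner at $x$. For the model corner $\chi(x)=\max_i(-v_i\cdot x)$, we have $J_i(\chi)=0$ and $E(\chi)=(d+1)/d$.

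We say that $f$ \emph{cuts} the point $x$ if $f(x+a_i)<0$ for some $i$.

\begin{lemma}[One neuron creates few corners]\label{lem:corner}
Let $f:\R^d\to\R$ be convex.
\begin{enumerate}[label=(\roman*)]
\item If $f$ does not cut $x$, then $E_x(f_+)\le E_x(f)$.
\item In a set with mutual distances at least $d$, at most $d+1$ points $x$ are cut by $f$ and satisfy $E_x(f_+)>0$.
\item If $f$ does not depend on $x_1$, then $E_x(f)\le0$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $f(0)$ and the $f(v_i)$ have negative coefficients in $E$.

For (ii) and (iii), we first locate the zero set of a convex function $\varphi\ge0$ with $\varphi(a_i)=0$ and $E(\varphi)>0$. Put $J=\sum_jJ_j(\varphi)$. Then $\varphi(0)+\sum_{j\ne i}\varphi(v_j)=J_i(\varphi)\le J$, and $E(\varphi)>0$ forces $\varphi(v_i)>(16d+1)J$.

For $j\ne i$, let $\ell_j$ be a tangent plane of $\varphi$ at $a_j$. The nonnegative values of $\varphi-\ell_j$ at $0$ and at $v_k$, $k\ne j$, sum to $J_j(\varphi)\le J$. Hence $\ell_j(v_i)>16dJ$, while $|\ell_j|\le J$ at $0$ and at $v_k$ for $k\ne i,j$.

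Let $u(x)=(u_k(x))_{k\ne i}$ be the coordinates of $x$ in the basis $(v_k)_{k\ne i}$. Write $\ell_j/\ell_j(v_i)=\mu+\sum_k\mu_ku_k$ and put $\epsilon=1/(16d)$. Then $|\mu|\le\epsilon$ and $|\mu_k|\le2\epsilon$ for $k\ne j$. All coordinates of $v_i$ equal $-1$, so $|\mu_j+1|\le(2d-1)\epsilon$. If $\varphi(x)=0$, then $\ell_j(x)\le0$, and consequently $u_j(x)\ge-\frac14(1+|u(x)|_\infty)$. The coordinates of $a_i$ equal $1/(d+1)\le1/3$, so
\[
\{\varphi=0\}\subset a_i+Z_i,\qquad
Z_i:=\bigl\{w:\ u_j(w)\ge-\tfrac23-\tfrac14|u(w)|_\infty\ \text{for all }j\ne i\bigr\}.
\]
If both $w$ and $-w$ belong to $Z_i$, then $|u(w)|_\infty\le8/9$, and so $|w|<d$.

Suppose that two points $x,y$ as in (ii) are cut with the same index $i$. Both $x+a_i$ and $y+a_i$ are zeros of $f_+$. Applying the inclusion at $x$ and at $y$ gives $\pm(x-y)\in Z_i$, so $x=y$. This proves (ii).

For (iii), subtract from $f$ a tangent plane at $x+a_0$. The zero set of the difference contains a line through $x+a_0$. By the inclusion, this is impossible if $E_x(f)>0$.
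\end{proof}

Next we place a smoothed corner at every point of a lattice. For $j\ge2$, write $\Delta_jf(x)=f(x+d\,\ee_j)-2f(x)+f(x-d\,\ee_j)$.

\begin{lemma}[A periodic array of corners]\label{lem:pattern}
There are $\Pi>2d$, $H\ge2$, $\rho\in(0,1]$ and $C$, depending only on $d$, with the following property. For $b\ge H+1$ and $B=\operatorname{diag}(b,1,\dots,1)$, there is a smooth convex $G:\R^d\to\R$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\Phi(x):=G(x)-\frac12x\cdot B^{-1}x$ is $\Pi B\Z^d$-periodic, and $|\nabla\Phi|+\|D^2\Phi\|\le C$;
\item $E_\xi(G)\ge1$ for $|\xi|\le\rho$;
\item $G(H,\cdot)$ is affine on $[-d-1,d+1]^{d-1}$;
\item for every $x'$ and $j\ge2$, one of the two numbers $\Delta_jG(\pm H,x')$ is zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\lambda\ge2$ with $\lambda|v_{ij}-v_{i'j}|>2d+2$ for all $i\ne i'$ and all $j$. Put $\Pi=2\lambda+2d+6$ and
\[
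\omega(s)=\max_{a\in\Pi\Z}\bigl(as-\tfrac12a^2\bigr)=\tfrac12s^2-\tfrac12\operatorname{dist}(s,\Pi\Z)^2 .
\]
This function is convex and piecewise affine, has its kinks at $\Pi(\Z+\frac12)$, and vanishes on $[-\Pi/2,\Pi/2]$. With $b_j$ the diagonal entries of $B$, define
\[
G^i(x)=-\lambda v_i\cdot x+\sum_{j=1}^db_j\,\omega(x_j/b_j+\lambda v_{ij}),\qquad G^*=\max_iG^i .
\]
Let $G$ be the convolution of $G^*$ with an even mollifier supported in $\B(0,\rho)$.

Each $G^i-\frac12x\cdot B^{-1}x$ is periodic and has partial derivatives bounded by $\Pi/2$. This gives (a). On $[-d-3,d+3]^d$ we have $G^*=\lambda\chi$, which gives (b) for small $\rho$.

For $|x_1|\le b$, the term $j=1$ vanishes and $G^i(x)=-\lambda v_{i1}x_1+\frac12|x'|^2+O(1)$, uniformly in $b$. The numbers $v_{i1}$ are distinct. Hence, for large $H$, there are indices $i_+\ne i_-$ with $G^*=G^{i_\pm}$ on $\{|x_1\mp H|\le1\}$.

In the variable $x_j$, $j\ge2$, the kinks of $G^i$ lie at $\Pi(\Z+\frac12)-\lambda v_{ij}$. They are at distance at least $d+3$ from $0$, which gives (c). The kinks for $i_+$ and those for $i_-$ are more than $2d+2$ apart. One of the two families therefore misses $[x_j-d-1,x_j+d+1]$, which gives (d).
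\end{proof}

We will compress $G$ in the first variable. After that, a small Sobolev error controls $\partial_1$ much better than the remaining derivatives $\nabla'$. The factor $T^{-1}$ in the next lemma makes up for this.

\begin{lemma}[Stability of the corners]\label{lem:stable}
Let $f$ be convex, $\phi=f-G$ and $T\ge d$. Put $\Sigma_T=\{0\}\times(\Pi\Z\cap[-T,T])^{d-1}$. Then
\[
\int_{|\xi|\le\rho}\sum_{s\in\Sigma_T}|E_{s+\xi}(\phi)|\,d\xi
\le C\int_{[-H,H]\times[-4T,4T]^{d-1}}\bigl(|\partial_1\phi|+T^{-1}|\nabla'\phi|\bigr).
\]
\end{lemma}

\begin{proof}
Put $W(x')=\int_{-H}^H|\partial_1\phi|\,dx_1$ and $W_j(x')=W(x'+d\,\ee_j)+2W(x')+W(x'-d\,\ee_j)$. For $|x_1|\le H$, property (d) and the convexity of $f$ give
\[
\Psi_j(x):=\Delta_j\phi(x)+W_j(x')\ge\max_\pm\Delta_j\phi(\pm H,x')\ge0 .
\]

Let $x=s+\xi$, and regard $u=\phi(H,\cdot)$ as a function on $\R^d$ independent of the first variable. By (a) and (c), $u$ is convex on $x'+[-d,d]^{d-1}$. If $\ell$ is a tangent plane of $u$ at $x'$, then $0\le u-\ell\le\sum_j\Delta_ju(x')$ on the convex hull of the points $x'\pm d\,\ee_j$. This hull contains the unit ball about $x'$. Since $|\phi-u|\le W$ for $|x_1|\le H$, we obtain
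\[
|E_x(\phi)|\le C\sum_{j\ge2}\Psi_j(x)+C\sum_wW(x'+w'),
\]
where $w$ runs over the points $0,v_i,a_i$.

Integrate over the disjoint balls $\B(s,\rho)$. The terms containing $W$ obey the stated bound. Choose a $1/T$-Lipschitz cutoff $\zeta(x')\in[0,1]$ that equals $1$ on $[-2T,2T]^{d-1}$ and vanishes outside $[-3T,3T]^{d-1}$. Since $\Psi_j\ge0$, its integral over the balls is at most $\int_{|x_1|\le H}\zeta\Psi_j$. The part containing $W_j$ again obeys the stated bound. The other part is
\[
\int_{|x_1|\le H}\zeta\,\Delta_j\phi
=-\int_{|x_1|\le H}\bigl(\zeta(\cdot+d\,\ee_j)-\zeta\bigr)\bigl(\phi(\cdot+d\,\ee_j)-\phi\bigr).
\]
It is at most $d^2/T$ times the integral of $|\partial_j\phi|$ over the box in the statement.
\end{proof}

We now define the targets. Fix a simplex $\mathcal S\subset\operatorname{int}K$ and $r_0>0$ with $Q_0:=[-4r_0,4r_0]^d\subset\operatorname{int}\mathcal S$. Let $k\ge1$ and $n\ge n_0k$ be real numbers, where $n_0$ is a large constant. Put
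\[
b=n^2/k^2,\qquad P=\operatorname{diag}(n^2/k,n,\dots,n),\qquad \tilde f:=n^2f\circ P^{-1}.
\]
Define $g_{n,k}$ by $\tilde g_{n,k}=G$, that is,
\[
g_{n,k}(x)=\tfrac12|x|^2+n^{-2}\Phi(Px).
\]
The second term has gradient $O(1/k)$ and Hessian $O(n^2/k^2)$. The $\alpha$-H\"older seminorm of its gradient is therefore $O(n^{2\alpha}k^{-1-\alpha})$. Hence, up to an affine term,
\begin{equation}\label{eq:member}
g_{n,k}\in\Fc^\alpha(C)\qquad\text{if }k=n/n_0\ \text{ or }\ k=n^{2\alpha/(1+\alpha)} .
\end{equation}
We use the set of corners
\[
\Sigma=\{Ba:\ a\in\Pi\Z^d,\ |a_1|\le r_0k,\ |a'|_\infty\le r_0n\},\qquad\#\Sigma\asymp kn^{d-1}.
\]

\begin{proposition}[Lower bound]\label{prop:lower}
There is $c_0>0$ with the following property. Let $F$ be convex with
\begin{equation}\label{eq:close}
\|\nabla(F-g_{n,k})\|_{L^p(K)}\le c_0k^{-1}(k/n)^{2/p}.
\end{equation}
Then $\sum_{s\in\Sigma}E_{s+\xi}(\tilde F)\ge\#\Sigma/2$ for some $|\xi|\le\rho$. If in addition $F\in\Nc_m$, then $m\ge ckn^{d-1}$.
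\end{proposition}

\begin{proof}
By periodicity, Lemma~\ref{lem:stable} with $T=r_0n$ applies to each of the $O(k)$ layers of $\Sigma$. The boxes are disjoint. For large $n_0$, their union has a preimage $\Omega\subset Q_0$ under $P$, and $|\Omega|\le Ck^2/n^2$. We have $\partial_1\tilde f=k(\partial_1f)\circ P^{-1}$, $\nabla'\tilde f=n(\nabla'f)\circ P^{-1}$ and $\det P=n^{d+1}/k$. Thus H\"older's inequality gives
\[
\int_{|\xi|\le\rho}\sum_{s\in\Sigma}|E_{s+\xi}(\tilde F-G)|\,d\xi
\le Cn^{d+1}\int_\Omega|\nabla(F-g_{n,k})|\le Cc_0kn^{d-1}.
\]
For small $c_0$, some $\xi$ makes the sum at most $\#\Sigma/2$. Since $E_{s+\xi}(G)\ge1$, the first claim follows. Moreover, $E_{s+\xi}(\tilde F)>0$ for at least half of the points $s$.

Now let $F\in\Nc_m$. For each such $s$, the nonnegativity of the weights gives a first neuron $z_j=f_+$ with $E_{s+\xi}(\tilde z_j)>0$. Its preactivation $f$ satisfies $E_{s+\xi}(\tilde f)\le0$. By Lemma~\ref{lem:corner}(i), $\tilde f$ cuts $s+\xi$. By part (ii) of that lemma, each neuron arises from at most $d+1$ points $s$. Hence $(d+1)m\ge\#\Sigma/2$.
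\end{proof}

\subsection{The minimax rate}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Since $\Mc_m\subset\Nc_m$, it suffices to prove the upper bound for $\Mc_m$ and the lower bound for $\Nc_m$.

For the upper bound, normalize $g$. The zero function handles bounded $m$. Otherwise, apply Proposition~\ref{prop:upper} with a small multiple of $m$, and take $F=\max\{h,0\}\in\Mc_m$. By \eqref{eq:pointwise},
\[
e\le Cm^{-2/d},\qquad e\,t^{2/(d-1)}\le Cm^{-2/(d-1)}\qquad\text{on }K.
\]
As $p_*-2=2/(d-1)$, Lemma~\ref{lem:grad}(i) yields
\begin{equation}\label{eq:critical}
\|\nabla e\|_{L^{p_*}(K)}\le Cm^{-1/d}.
\end{equation}
This settles $p\le p_*$. Combining \eqref{eq:pointwise} with Lemma~\ref{lem:grad}(ii) gives
\[
\|\nabla e\|_{L^\infty(K)}\le Cm^{-2\alpha/(d-1+\alpha(d+1))},
\]
which also holds trivially for $\alpha=0$. For $p\ge p_*$ the exponent $\kappa$ is affine in $1/p$, so interpolation completes the upper bound.

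For the lower bound, note that $\Nc_m$ is invariant under positive scaling and addition of affine functions. We may therefore use the targets in \eqref{eq:member}. Choose $n$ with $kn^{d-1}=Cm$ and $C$ large. By Proposition~\ref{prop:lower}, no $F\in\Nc_m$ satisfies \eqref{eq:close}. The choice $k=n/n_0$ gives an error of at least $c/n\asymp m^{-1/d}$. For $\alpha<1$, the choice $k=n^{2\alpha/(1+\alpha)}$ is also allowed, and it gives
\[
m\asymp n^{\frac{d-1+\alpha(d+1)}{1+\alpha}},\qquad
k^{-1}(k/n)^{2/p}=n^{-\frac{2\alpha+2(1-\alpha)/p}{1+\alpha}} .
\]
The two choices produce the two exponents in \eqref{eq:kappa}.
\end{proof}

\section{Approximation by ICNNs of a given depth}\label{sec:depth}

The upper bound comes from a recursion over cubes in the variable $x+\nabla g(x)$. In each cube, either one subcube can be compressed by a linear change of variables, or two subcubes can be treated in parallel. The lower bound uses the corners of Section~\ref{sec:lower} again.

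\subsection{Preliminary bounds}

We recall some facts from \cite{minty,moreau}. Let $g:\R^d\to\R$ be convex. Every $z\in\R^d$ has a unique decomposition $z=X(z)+Y(z)$ with $Y(z)\in\partial g(X(z))$. Both $X$ and $Y$ are $1$-Lipschitz gradients of convex functions, and $Y=\nabla u$ for $u=g\circ X+\frac12|Y|^2$.

Let $\ell_z$ be the tangent plane of $g$ at $X(z)$ with slope $Y(z)$. For $U\subset\R^d$, put $g_U=\sup_{z\in U}\ell_z$. The Bregman divergence $D(z,w):=(g-\ell_w)(X(z))$ satisfies
\begin{gather}
0\le D(z,w)\le(X(z)-X(w))\cdot(Y(z)-Y(w))\le\tfrac14|z-w|^2,\label{eq:breg}\\
D(z,w)=u(z)-u(w)-Y(w)\cdot(z-w)-\tfrac12|Y(z)-Y(w)|^2.\label{eq:bregid}
\end{gather}

The cubes in this subsection and the next are half-open and axis-parallel.

\begin{definition}[Admissibility and completion]
A convex $f$ is \emph{admissible} for a cube $Q$ of side $r$ if $f\le\max\{g_{\R^d\setminus Q},\,g-r^2\}$. A module \emph{completes $f$ on $U$ at resolution $\eta$} if its output $f'$ satisfies
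\[
f\le f'\le\max\{f,g_U\}\ \text{ on }\R^d,\qquad f'\ge g-\eta^2\ \text{ on }X(U).
\]
\end{definition}

By \eqref{eq:breg}, inserting the planes $\ell_z$ one at a time, for $z$ in an $\eta$-net of $U$, always gives a completion. The definitions are compatible with translations, with addition of affine functions, and with the rescaling $g\mapsto\lambda^{-2}g(\lambda\,\cdot)$, which divides $r$ and $\eta$ by $\lambda$.

\begin{lemma}[Compression or separation]\label{lem:dich}
There is $N_0=N_0(d)$ with the following property. For every convex $g$ and every cube $Q$, there is an integer $2\le N\le N_0$ such that, after rescaling $Q$ to side $N$ and dividing it into unit cubes, one of the following holds.
\begin{enumerate}[label=(\Alph*)]
\item There are a unit cube $Q_1$ and a symmetric matrix $A$ with $\|A^{\pm1}\|\le16$ such that the map $Z=AX+A^{-1}Y$ satisfies $|Z(Q_1)|\le1/4$.
\item There are unit cubes $Q_1\ne Q_2$, affine functions $q_1,q_2$, and a maximum $h_0$ of at most $C(d)$ affine functions with the following property. If $f$ is admissible for $Q$, $f_0=\max\{f,h_0\}$ and $f_i=(f_0+q_i)/2$, then $\{f_0<q_1\}$ and $\{f_0<q_2\}$ are disjoint, and
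\begin{equation}\label{eq:B}
f_0,f_1,f_2\le\max\{f,g_Q-1\},\qquad g_{Q_i}\le\max\{f_i,q_i\}\quad(i=1,2).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Set
\begin{gather*}
\Lambda=4800d,\qquad R_0=2400\sqrt d,\qquad R_1=512(R_0+1),\\
R_2=R_0+R_1,\qquad R_3=128^2(R_2+2)^2+\Lambda .
\end{gather*}
Take $R$ large in terms of these numbers, put $R_4=R/300$, and take $\epsilon\le1/(10R)$ small in terms of $d$.

\smallskip
\noindent\emph{Step 1: an almost affine ball.}
We use uniform affine approximation of Lipschitz maps \cite{bjlps}, in the following form. On a closed unit cube, the $1$-Lipschitz gradients of convex functions form a compact set modulo constants. Each such map $X$ is differentiable at some interior point $z_0$, with a symmetric derivative $0\preceq S\preceq I$. Hence there is an integer $N$ for which $\B(z_0,R/N)$ lies in the open cube and $|X(z)-X(z_0)-S(z-z_0)|<\epsilon/N$ on this ball. This is an open condition on $X$, so finitely many values of $N$ suffice. Let $N_0$ be the largest.

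After rescaling, translating and subtracting an affine function, we have $\B(0,R)\subset Q$, $X(0)=Y(0)=0$, $g\ge g(0)=0$, and
\begin{equation}\label{eq:flat}
|X(z)-Sz|=|Y(z)-(I-S)z|\le\epsilon\qquad(|z|\le R).
\end{equation}
Let $Q_1$ be the unit cube containing $0$.

\smallskip
\noindent\emph{Step 2: the degenerate case.}
Suppose that $Sv=sv$ with $v\ne0$ and $s\notin[1/256,255/256]$. Let $A$ be the identity on $v^\perp$. Put $Av=16v$ if $s<1/256$, and $Av=v/16$ otherwise. The matrix $AS+A^{-1}(I-S)$ is the identity on $v^\perp$, and its eigenvalue on $v$ lies in $(0,1/8]$. By \eqref{eq:flat}, $Z(Q_1)$ lies within $32\epsilon$ of a parallelepiped of volume at most $1/8$ and diameter at most $\sqrt d$. This gives (A) for small $\epsilon$.

\smallskip
\noindent\emph{Step 3: quadratic growth.}
From now on, all eigenvalues of $S$ lie in $[1/256,255/256]$. For $z,w\in\B(0,R)$, equations \eqref{eq:bregid} and \eqref{eq:flat} give
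\[
D(z,w)\ge\tfrac12(z-w)\cdot S(I-S)(z-w)-8\epsilon R-2\epsilon^2\ge\tfrac1{600}|z-w|^2-1 .
\]
Let $|x|\le R_4$. Brouwer's theorem, applied to $z\mapsto S^{-1}(x+Sz-X(z))$ on $\B(0,R)$, shows that $x=X(z)$ for some $|z|\le256(|x|+1)\le R$. Therefore, for $|w|\le R$,
\begin{equation}\label{eq:growth}
(g-\ell_w)(x)\ge\tfrac1{600}|x-X(w)|^2-1,\qquad g(x)\le128^2(|x|+1)^2 .
\end{equation}

We claim that
\begin{equation}\label{eq:gap}
g_{\R^d\setminus Q}\le g-\Lambda\qquad\text{on }\B(0,R_2).
\end{equation}
Suppose that $\ell_z(x)>g(x)-\Lambda\ge-\Lambda$ for some $|x|\le R_2$. Comparing $\ell_z$ with $g$ on $\B(x,1)$ gives $|Y(z)|\le R_3$. As $\ell_z(0)\le0$, we get $\ell_z\le R_3|\cdot|$. For large $R$, \eqref{eq:growth} gives $g>R_3|\cdot|$ on the sphere of radius $R_4$, and by convexity also outside it. Since $\ell_z$ touches $g$ at $X(z)$, we have $|X(z)|<R_4$. Thus $|z|<R_3+R_4\le R$ and $z\in Q$, which proves \eqref{eq:gap}. In particular, $g=g_Q$ on $\B(0,R_2)$.

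\smallskip
\noindent\emph{Step 4: two separated caps.}
Let $h_0$ be the maximum of $\ell_z-\Lambda$ over a $1$-net of $\B(0,R)$, and let $f$ be admissible for $Q$. We have $N^2\ge R^2\ge\Lambda$, so \eqref{eq:breg} and \eqref{eq:gap} give
\[
g-\Lambda-1\le f_0\le g-\Lambda\qquad\text{on }\B(0,R_2).
\]
Put $z_1=0$ and $z_2=R_1\ee_1$, and let $Q_2$ be the unit cube containing $z_2$. Set
\[
q_i=\ell_{z_i}+\Lambda/2,\qquad \B_i=\B(X(z_i),R_0).
\]
Since $2R_0+1\le|X(z_2)|\le R_1$, the balls $\B_i$ are disjoint and lie in $\B(0,R_2)$.

At the center of $\B_i$ we have $f_0<q_i$. On $\partial\B_i$, \eqref{eq:growth} and $R_0^2/600=2\Lambda$ give $f_0-q_i\ge\Lambda/2-2>0$. By convexity, $\{f_0<q_i\}\subset\B_i$, which proves the disjointness. Outside $\B_i$ we have $f_i\le f_0\le\max\{f,g_Q-\Lambda\}$, and inside we have $f_i\le g_Q-\Lambda/4$. This is the first part of \eqref{eq:B}.

Finally, let $z\in Q_i$. The slopes of $\ell_z$ and $\ell_{z_i}$ differ by at most $\sqrt d$, and $\ell_z\le\ell_{z_i}$ at $X(z_i)$. Hence $\ell_z\le\ell_{z_i}+\sqrt d\,R_0=q_i$ on $\B_i$. The convex function $f_i-\ell_z$ is therefore positive on $\partial\B_i$. It is negative at the interior point $X(z)$, so it is positive outside $\B_i$. Thus $\ell_z\le\max\{f_i,q_i\}$ everywhere.
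\end{proof}

\subsection{Upper bound on the depth}

\begin{proposition}[Shallow completion]\label{prop:shallow}
There are $\gamma\in(0,1/2]$ and $C$, depending only on $d$, with the following property. Let $g$ be convex, let $f$ be admissible for a cube $Q$ of side $r$, and let $\tau=r/\eta\ge1$. Then a module of depth at most $C\tau^{d-\gamma}$ and size at most $C\tau^d$ completes $f$ on $Q$ at resolution $\eta$.
\end{proposition}

\begin{proof}
We use induction on $\lceil\log_2\tau\rceil$, simultaneously for all $g,f,Q$, to prove the bounds
\[
\text{depth}\le C_0\tau^{d-\gamma},\qquad\text{size}\le C_2\tau^d(2-\tau^{-\gamma}).
\]
For $\tau\le N_0$, a net suffices if $C_0$ and $C_2$ are large. Otherwise apply Lemma~\ref{lem:dich}. After rescaling, $r=N$ and $\eta=N/\tau<1$.

We treat first the special cube $Q_1$ in case (A), or the special cubes $Q_1,Q_2$ in case (B). The other unit cubes are then treated in series by the induction hypothesis. If $V$ is the union of the unit cubes treated so far, the current function $f'$ will satisfy
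\begin{equation}\label{eq:invariant}
f\le f'\le\max\{f,\,g_Q-1,\,g_V\},\qquad f'\ge g-\eta^2\ \text{ on }X(V).
\end{equation}
Such an $f'$ is admissible for every untreated unit cube, and completing it there preserves \eqref{eq:invariant}. When $V=Q$, it is a completion on $Q$. It remains to treat the special cubes and to count.

\smallskip
\noindent\emph{Case (A).}
Put $\hat g=g\circ A^{-1}$ and $\hat f=f\circ A^{-1}$. Since $\partial\hat g(Ax)=A^{-1}\partial g(x)$, the map $Z$ is the change from the parametrization of $\partial g$ to that of $\partial\hat g$. It is a $32$-Lipschitz homeomorphism of $\R^d$, with $\hat X\circ Z=AX$ and $\hat\ell_{Z(z)}=\ell_z\circ A^{-1}$. It therefore suffices to complete $\hat f$ on $U=Z(Q_1)$. We know that $\hat f\le\max\{\hat g_{\R^d\setminus U},\hat g-1\}$.

The boundary $\partial U=Z(\partial Q_1)$ meets at most $C2^{j(d-1)}$ dyadic cubes of side $2^{-j}\le1$. Consider the maximal dyadic cubes in $U$ that have side at least $\eta$, and let $s_i\le1/2$ be their sides. Their parents meet $\partial U$, so at most $C2^{j(d-1)}$ of them have side $2^{-j}$. As $|U|\le1/4$ and $\gamma\le1/2$,
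\[
\sum_is_i^{d-\gamma}\le\tfrac14\,2^{j_0\gamma}+C\sum_{j>j_0}2^{-j/2}\le\tfrac12,
\]
provided we fix $j_0$ large and then $\gamma$ small.

Complete these cubes in series by induction. They are disjoint subsets of $U$, so the current function is always admissible for the next one. The rest of $U$ is covered by dyadic cubes of side in $[\eta,2\eta)$ that meet $\partial U$. We complete it by inserting at most $C_1\eta^{1-d}$ planes. The depth used for $Q_1$ is at most $\frac12C_0\eta^{\gamma-d}+C_1\eta^{1-d}$.

\smallskip
\noindent\emph{Case (B).}
Compute $f_0$ with a bounded number of neurons. By \eqref{eq:B}, $f_i$ is admissible for $Q_i$. Complete $f_1$ on $Q_1$ and $f_2$ on $Q_2$ side by side. By \eqref{eq:B} again, the outputs satisfy $f_i\le f_i'\le\max\{f_i,q_i\}$.

End each branch with the neuron $(f_i'-\bar q)_+$, and pad the shorter branch with neurons that copy this nonnegative value. By Lemma~\ref{lem:parallel}, we obtain a module with output $\max\{f_0,f_1',f_2'\}$. This function satisfies \eqref{eq:invariant} with $V=Q_1\cup Q_2$. The depth used for the two cubes together is at most $C_0\eta^{\gamma-d}+C_1$.

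\smallskip
\noindent\emph{Counting.}
Take $C_0\ge4C_1$. In both cases the total depth is at most
\[
\bigl(N^d-\tfrac14\bigr)C_0(\tau/N)^{d-\gamma}.
\]
This is at most $C_0\tau^{d-\gamma}$ once $\gamma$ is so small that $N_0^\gamma(1-\frac14N_0^{-d})\le1$.

The recursive calls have ratios $1\le\tau_i\le\tau/2$ with $\sum_i\tau_i^d\le\tau^d$. The other neurons, padding included, number at most $2C_0\tau^{d-\gamma}$. The size is therefore at most
\[
C_2\tau^d(2-2^\gamma\tau^{-\gamma})+2C_0\tau^{d-\gamma}.
\]
This closes the induction if $C_2(2^\gamma-1)\ge2C_0$.
\end{proof}

\subsection{Lower bound on the depth}

We return to the notation of Section~\ref{sec:lower} with $k=1$.

\begin{proposition}[Lower bound at any width]\label{prop:depthlower}
If $F\in\Dc_L$ and $\|\nabla(F-g_{n,1})\|_{L^p(K)}\le c_0n^{-2/p}$, then $L\ge cn^{d-1}$.
\end{proposition}

\begin{proof}
Take $\xi$ from Proposition~\ref{prop:lower}. For convex $f$, let $If$ be its affine interpolant at the vertices of $\mathcal S$, and put $\nu_f=If-f$. This function is concave and nonnegative on $\mathcal S$. Since $Q_0\subset\operatorname{int}\mathcal S$, its maximum and its Lipschitz constant on $Q_0$ are at most $C\min_{Q_0}\nu_f$.

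Freezing the first variable and using Lemma~\ref{lem:corner}(iii) shows that, for convex $\varphi$, $E_x(\varphi)$ is at most $C$ times the Lipschitz constant of $\varphi$ in the first variable on $\B(x,1)$. For $k=1$, the map $f\mapsto\tilde f$ preserves this Lipschitz constant. Applying this to $f-If$, we find a constant $\Gamma\ge1$ such that
\begin{equation}\label{eq:harnack}
\max_{Q_0}\nu_f\le\Gamma\min_{Q_0}\nu_f,\qquad E_{s+\xi}(\tilde f)\le\Gamma\min_{Q_0}\nu_f\quad(s\in\Sigma).
\end{equation}

Put $x_s=P^{-1}(s+\xi+a_0)\in Q_0$. For $A\subset\Sigma$, write
\[
E_A(f)=\sum_{s\in A}E_{s+\xi}(\tilde f),\qquad\nu_A(f)=\sum_{s\in A}\nu_f(x_s).
\]
Let $\theta=1/\Gamma$ and $C_3=(d+1)\Gamma^2$. For $l\ge0$, let $\Cc_l$ be the set of convex $f$ with
\[
E_A(f)\le C_3(l/\#A)^\theta\,\nu_A(f)\qquad\text{for all nonempty }A\subset\Sigma .
\]
These sets are convex cones, increase with $l$, and contain the affine functions.

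We claim that $f\in\Cc_l$ implies $f_+\in\Cc_{l+1}$. Fix $A$ and put $a=\#A$. If $a\le l+1$, the required inequality follows from \eqref{eq:harnack}, so assume $a>l+1$. Let $A'$ consist of the $s\in A$ for which $\tilde f$ does not cut $s+\xi$, and put $a'=\#A'$.

Lemma~\ref{lem:corner}(i) gives $E_{A'}(f_+)\le E_{A'}(f)$. We also have $\nu_{A'}(f)\le\nu_{A'}(f_+)$, because $f(x_s)\ge0$ for $s\in A'$ and $If\le If_+$ on $\mathcal S$. If $a'>0$, then \eqref{eq:harnack} and Bernoulli's inequality give
\[
\nu_A(f_+)\ge\Bigl(1+\theta\,\frac{a-a'}{a'}\Bigr)\nu_{A'}(f_+)\ge(a/a')^\theta\,\nu_{A'}(f_+).
\]
Hence $E_{A'}(f_+)\le C_3(l/a)^\theta\nu_A(f_+)$, which also holds if $a'=0$.

By Lemma~\ref{lem:corner}(ii), at most $d+1$ points of $A\setminus A'$ contribute a positive term to $E_A(f_+)$. By \eqref{eq:harnack}, each contributes at most $\Gamma\nu_A(f_+)/a$. Thus
\[
E_A(f_+)\le C_3\bigl[(l/a)^\theta+\theta/a\bigr]\nu_A(f_+)\le C_3\bigl((l+1)/a\bigr)^\theta\nu_A(f_+),
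\]
since the derivative of $s\mapsto s^\theta$ is at least $\theta$ on $(0,1]$. This proves the claim.

For a convex function, membership in $\Cc_{l+1}$ depends on finitely many values. On a finite subset of $\R$, a convex nondecreasing $\sigma$ agrees with a constant plus a nonnegative combination of shifted ReLUs. So $f\in\Cc_l$ implies $\sigma\circ f\in\Cc_{l+1}$, and therefore $\Dc_L\subset\Cc_L$.

Finally, $\|\nabla F\|_{L^1(K)}\le C$. By Poincar\'e's inequality, $F$ is within $C$ of a constant in $L^1(K)$. By convexity, the same is true uniformly on $\mathcal S\subset\operatorname{int}K$. Hence $\nu_F\le C$, and
\[
\#\Sigma/2\le E_\Sigma(F)\le C(L/\#\Sigma)^\theta\,\#\Sigma .
\]
It follows that $L\ge c\,\#\Sigma\ge cn^{d-1}$.
\end{proof}

\subsection{The depth theorems}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
Normalize $g$. Take a cube $Q\supset K+\B(0,1)$ of side $r$, so that $K\subset X(Q)$. The constant function $-r^2$ is admissible for $Q$. For $0<\eta\le1$, Proposition~\ref{prop:shallow} gives a sparse ICNN $F_\eta\le g$ of size at most $C\eta^{-d}$ and depth at most $C\eta^{\gamma-d}$, with $g-F_\eta\le\eta^2$ on $K$.

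Lemma~\ref{lem:grad}(i) with $q=2$ bounds the gradient error in $L^2(K)$ by $C\eta$. If $\alpha=1$, part (ii) of the lemma gives the same bound in $L^\infty(K)$. Take $\eta=c\varepsilon/M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
(i) Normalize $g$ and put $\eta=L^{-1/(d-\gamma)}$. Take $h$ from Proposition~\ref{prop:upper} with $m=L$. Inserting its planes after $F_\eta$ gives the network $F=\max\{F_\eta,h\}$, of depth at most $CL$. It satisfies $h\le F\le g$, and $e\le\eta^2$ on $K$. As in the previous proof and in \eqref{eq:critical},
\[
\|\nabla e\|_{L^2(K)}\le CL^{-1/(d-\gamma)},\qquad\|\nabla e\|_{L^{p_*}(K)}\le CL^{-1/d}.
\]
By H\"older's inequality, the exponent is strictly larger than $1/d$ for every $p<p_*$. Now replace $L$ by $L/C$, using the zero function for bounded $L$.

(ii) The upper bound follows from Theorem~\ref{thm:size} and $\Mc_L\subset\Dc_L$. For the lower bound, use the target $g_{n,1}$, which is allowed by \eqref{eq:member}, and apply Proposition~\ref{prop:depthlower} with $n^{d-1}=CL$ and $C$ large.
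\end{proof}

\section{Semiconvex functions and smooth activations}\label{sec:ext}

Subtracting the same quadratic from a target and from a network does not change the error. Hence all three theorems hold for the semiconvex targets $g-\frac\mu2|x|^2$, $g\in\Fc^\alpha(M)$, and the input semiconvex networks of \cite{pk} with the same $\mu\ge0$. In particular, the rate $m^{-1/d}$ extends to Lipschitz semiconvex functions exactly when $p\le p_*$.

Park and Kim \cite[Section 10]{pk} show that, for $p<\infty$, every element of $\Mc_m$ is a $W^{1,p}(K)$ limit of ICNNs of width one and depth $m-1$ with Softplus activation, and likewise with ELU. The upper bound of Theorem~\ref{thm:size} therefore holds for these activations when $p<\infty$. Since Proposition~\ref{prop:depthlower} covers them too, Theorem~\ref{thm:depth}(ii) gives the exact order for each of them when $p_*\le p<\infty$.

\section{Conclusion}\label{sec:concl}

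The exponent $p_*=2d/(d-1)$ governs both the size and the depth of input convex approximation. Up to and including $p_*$, smoothness of the gradient does not improve the minimax rate for a given size, while beyond $p_*$ it does. Below $p_*$, width reduces the depth needed for Lipschitz targets by a power, while from $p_*$ on it saves only a constant factor. On the $C^{1,1}$ class of \cite{pk}, the size $\varepsilon^{-d}$ is optimal among all ReLU ICNNs, but the depth $\varepsilon^{-d}$ is not.

Two questions remain open here. Our exponent $\gamma$ comes from a compactness argument and is not explicit, and we do not determine the optimal depth when $p<p_*$ or $\alpha>0$. Also, outside the range of Theorem~\ref{thm:depth}(ii), the sharp lower bound on size is proved only for ReLU.

\end{document}
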